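\documentclass[10pt,letterpaper,onecolumn,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\ep}{\epsilon}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\tI}{\tilde{I}}
\newcommand{\tJ}{\tilde{J}}
\newcommand{\PB}{P_{\mathrm{B}}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sch}{\mathsf{c}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\HB}{\mathcal{H}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact Error Exponent of Peeling Decoding\\
for Regular LDPC Codes near the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error exponent is the rate at which the block error probability of a
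code decays with the blocklength on a fixed channel.
For LDPC codes under peeling decoding on the binary erasure channel,
earlier work gives bounds on this exponent.
In this paper, we determine it in closed parametric form for
$(b,d)$-regular codes with $3\le b<d$, on an interval of erasure
probabilities immediately below the decoding threshold.
Almost every code attains the exponent, and no sequence of locally
tree-like $(b,d)$-regular Tanner graphs has a larger one.
The curvature of the exponent at the threshold is $1/\alpha^2$, where
$\alpha$ is the scaling parameter obtained from the covariance evolution.
The length of the interval is positive but is not computed.
\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) codes \cite{Gallager} are specified by
sparse Tanner graphs.
On the binary erasure channel (BEC) they are decoded by the
\textit{peeling algorithm} (PA) of Luby et al.\ \cite{Luby}, whose output
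is that of belief propagation (BP).
PA fails exactly when the erased positions contain a nonempty stopping set
\cite{Di}.
Density evolution gives the threshold $\ep^*$ below which a long random
code is decoded with high probability.

Amraoui et al.\ \cite{Amraoui} showed that the waterfall of the ensemble
average has a Gaussian shape, with a width given by a
\textit{scaling parameter} $\alpha$.
Nozaki, Kasai and Sakaniwa \cite{NKS,NKS2} obtained $\alpha$ by solving the
covariance evolution analytically.
These results describe an average over graphs at distance $O(n^{-1/2})$
from the threshold, where $n$ is the blocklength.
A code is used, however, with one fixed graph and at a fixed
$\ep<\ep^*$.
It is then natural to ask how fast its error probability decays, and
whether a carefully designed graph can do better than a random one.

Burshtein and Miller \cite{BM} gave lower bounds on the error exponent of
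expurgated ensembles, and Goldenberg and Burshtein \cite{GB} gave an upper
bound that holds with a certain confidence level over the ensemble.
Mora and Rivoire \cite{MR} predicted the exponents of maximum-likelihood
decoding by the non-rigorous cavity method, and left iterative decoding as
an open extension.
To our knowledge, the exponent of PA has not been determined on any
interval below the threshold, either for random graphs or for the best
graphs of large girth.

In this paper, we answer both questions for regular codes with degrees
$3\le b<d$ and for $\ep$ in an interval $(\ep_0,\ep^*)$.
We give an explicit function $E(\ep)$ which is the exponent of almost every
code, and we prove that no locally tree-like sequence of graphs with these
degrees exceeds it.
The second statement plays the role of a sphere-packing bound for PA.
It needs no expansion or randomness of the graph.

The proof uses several known ideas.
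Random labels on the sockets come from Janson and {\L}uczak \cite{JL}, and
the description of a core by fixed points of message passing is as in
\cite{forging}.
The fact that optimizers of the free energy are Gibbs measures goes back to
Holley \cite{Holley}, and to Shriver \cite{Shriver} for trees.
We also use constraints on processes that can be placed on random regular
graphs, in the manner of Backhausz and Szegedy \cite{BS}, and the
trifurcation count of Burton and Keane \cite{BK}.
Our main tool, Proposition \ref{prop:open}, is close in spirit to recent
work on sampling in the non-reconstruction regime
\cite{sampling,annealing}.
We prove it directly in the form that we need.

\section{Peeling Algorithm and Scaling Parameter}
In this section, we fix the notation and collect the known facts that we
use.

Throughout, $3\le b<d$ and $K:=(b-1)(d-1)$.
We write $\tilde t:=1-t$.
Logarithms are natural, $h_2$ is the binary entropy function, and $C$
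denotes constants whose value may change.
A \textit{graph} is a Tanner graph with $n$ variable nodes of degree $b$
and $bn/d$ check nodes of degree $d$.
Parallel edges are counted with multiplicity.
A \textit{stopping set} is a set $S$ of variable nodes such that no check
node has exactly one edge to $S$.
PA repeatedly removes an erased variable node attached to a check node of
residual degree one, and it halts at the largest stopping set of erased
nodes.
Let $\PB(G,\ep)$ be the probability that this set is nonempty for the graph
$G$ on the BEC with erasure probability $\ep$.

A sequence of graphs is \textit{locally tree-like} if, for every $r$, the
fraction of nodes whose neighborhood of radius $r$ contains a cycle tends
to zero.
This holds in particular if the girth tends to infinity.
The \textit{ensemble} is obtained by matching the $bn$ variable sockets to
the $bn$ check sockets uniformly at random \cite{mct}.
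We write a.a.s.\ for ``with probability tending to one.''
The ensemble has the following properties.
\begin{itemize}
\item[(G1)] For fixed $r$, a.a.s.\ only $o(n)$ nodes lie within distance
$r$ of a cycle of length at most $r$.
For fixed $g$, the girth is at least $g$ with probability bounded away from
zero.
\item[(G2)] For every $\gamma>0$ there is $\theta>0$ such that a.a.s.\
every subgraph with $k\le\theta n$ nodes has at most $(1+\gamma)k$ edges.
Indeed, the probability of a violation with $k$ nodes is at most
$(C(k/n)^{\gamma})^k$.
\item[(G3)] Conditioned on having no parallel edges, the graph a.a.s.\ has
second largest adjacency eigenvalue at most $\sqrt{b-1}+\sqrt{d-1}+o(1)$
\cite[Theorem 4]{BDH}.
Note that $\sqrt{b-1}+\sqrt{d-1}<\sqrt{bd}$.
\end{itemize}

For $0<x<1$ we define
\begin{equation}
 y(x):=1-\tx^{d-1},\qquad f(x):=y(x)^{b-1},\qquad
 \kappa(x):=\frac{(d-1)x\tx^{d-2}}{y(x)}
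 =\frac{d-1}{\sum_{i=0}^{d-2}\tx^{-i}}. \notag
\end{equation}
Density evolution is the recursion $x_{t+1}=\ep f(x_t)$ with $x_0=1$.
We have $xf'/f=(b-1)\kappa$, and $\kappa$ decreases from $1$ to $0$ with
negative derivative.
Hence $f(x)/x$ has a unique maximum, at the point $x^*$ where
$(b-1)\kappa(x^*)=1$.
The threshold is $\ep^*=x^*/f(x^*)$.
With $y^*:=y(x^*)$, we see that
\begin{equation}
 Kx^*\ty^*=\tx^*y^*,\qquad x^*<y^*,\qquad f''(x^*)<0,\qquad
 f(x)>x\ \text{ on }[x^*,1).
 \label{crit}
\end{equation}
The scaling law of \cite{Amraoui} approximates the average waterfall by
$\mathrm{Q}(\sqrt n(\ep^*-\ep)/\alpha)$, where $\mathrm Q$ is the Gaussian
tail function and \cite{Amraoui,NKS}
\begin{equation}
 \alpha=\ep^*\sqrt{\frac{b-1}{b}\Bigl(\frac1{x^*}-\frac1{y^*}\Bigr)}.
 \label{alpha}
\end{equation}

\section{Analytical Form of Error Exponent}
For $\sigma$ near $0$, we define $\tau$, $x$ and $y$ by
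\begin{equation}
 1-\tau=(1-\sigma)^{b-1},\qquad \kappa(x)=\sigma/\tau,\qquad y=y(x),
 \label{param}
\end{equation}
where $\sigma/\tau$ is read as $1/(b-1)$ at $\sigma=0$.
We then put
\begin{gather}
 Z:=1-dx\ty\tau,\qquad Z_1:=\frac{(1-y\sigma)^{b-1}}{1-x\tau}, \notag\\
 \ep(\sigma):=\frac{xZ_1}{y^{b-1}},\qquad
 E:=\Bigl(b-1-\frac bd\Bigr)\ln Z-\ln Z_1.
 \label{E}
\end{gather}
These are analytic functions of $\sigma$.
Since $x/f(x)$ is stationary at $x^*$, we have
\begin{equation}
 \ep(0)=\ep^*,\qquad \ep'(0)=-(b-1)\ep^*(y^*-x^*)<0.
 \label{slope}
\end{equation}
Thus each $\ep$ slightly below $\ep^*$ corresponds to one small $\sigma>0$,
and we write $E=E(\ep)$.
The following theorem is proved in Sections \ref{sec:ach} and
\ref{sec:conv}.

\begin{theorem}\label{main}\upshape
Let $3\le b<d$.
There is $\ep_0=\ep_0(b,d)<\ep^*$ such that the following hold for every
$\ep\in(\ep_0,\ep^*)$.
\begin{enumerate}
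\item (Achievability) A graph $G$ drawn from the ensemble a.a.s.\ satisfies
\begin{equation}
 \PB(G,\ep)\le n^{C}e^{-nE(\ep)}. \notag
\end{equation}
\item (Converse) Every locally tree-like sequence $G_n$ of
$(b,d)$-regular graphs satisfies
\begin{equation}
 \PB(G_n,\ep)\ge e^{-nE(\ep)-o(n)}. \notag
\end{equation}
\end{enumerate}
In particular, by (G1), $-\frac1n\ln\PB(G,\ep)$ converges in probability to
$E(\ep)$ over the ensemble.
\end{theorem}

\subsection{Scaling parameter $\alpha$}
At the end of Section \ref{sec:ach} we show that
\begin{equation}
 E'(\ep)=-\frac{xy\{1-(1-\sigma)^b\}}{\ep Z}.
 \label{Eprime}
\end{equation}
The right side is $-bx^*y^*\sigma/\ep^*+O(\sigma^2)$, and $E(\ep^*)=0$.
From (\ref{slope}) and (\ref{alpha}), we obtain
\begin{equation}
 E(\ep)=\frac{(\ep^*-\ep)^2}{2\alpha^2}+O\bigl((\ep^*-\ep)^3\bigr).
 \label{quad}
\end{equation}
Hence the parameter given by the covariance evolution also governs the
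exponent of an individual random code.
In the sense of (\ref{quad}), no locally tree-like design with the same
degrees has a smaller scaling parameter.

\subsection{Example of error exponent}
For $(b,d)=(3,6)$ we have $\ep^*\approx0.42944$, $x^*\approx0.26057$ and
$\alpha\approx0.56035$, and (\ref{param}) gives $\sigma=2-1/\kappa(x)$.
Table \ref{tab} compares (\ref{E}) with its quadratic approximation.
The table only illustrates the formula, since we do not compute $\ep_0$.

\begin{table}[h]
\centering
\caption{The function $E$ for $(3,6)$-regular codes.}\label{tab}
\begin{tabular}{cccc}
\hline
$x$ & $\ep$ & $E(\ep)$ & $(\ep^*-\ep)^2/(2\alpha^2)$\\
\hline
0.25 & 0.3978 & 0.00159 & 0.00159\\
0.24 & 0.3705 & 0.00555 & 0.00554\\
0.23 & 0.3458 & 0.01119 & 0.01115\\
\hline
\end{tabular}
\end{table}

\subsection{Proof of achievability}\label{sec:ach}
A stopping set of size $k$ spans $bk$ edges and at most $k+bk/2$ nodes, so
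it has at least $6/5$ edges per node.
By (G2), there is $s_0>0$ such that a.a.s.\ no nonempty stopping set is
smaller than $s_0n$.
Let $s$ and $c$ be the fractions of variable and check nodes in the final
residual graph.
By Markov's inequality, it suffices to prove
\begin{equation}
 \Pr[s\ge s_0]\le n^Ce^{-nE(\ep)},
 \label{goal}
\end{equation}
where the probability is over both the graph and the channel.
We define $\pi(x):=1-\tx^d-dx\tx^{d-1}$, $s^*:=x^*y^*$ and
$c^*:=\pi(x^*)$.

\subsubsection{Proof for the location of $(s,c)$}
\begin{lemma}\label{lem:loc}\upshape
For every neighborhood $\mathcal N$ of $(s^*,c^*)$ there is $c_1>0$ such
that $\Pr[s\ge s_0,\ (s,c)\notin\mathcal N]\le e^{-c_1n}$ for all $\ep$
close to $\ep^*$ and all large $n$.
\end{lemma}
\begin{proof}
We reveal the graph while decoding.
Each unerased variable node removes $b$ uniformly random check sockets.
Each step of PA removes the socket of a check node of degree one, and then
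$b-1$ uniformly random check sockets.
Give the check sockets independent uniform labels in $[0,1]$, and realize
each random removal by taking the largest remaining label.
Let $X$ be the last label so taken.

The remaining labels are independent and uniform on $[0,X]$.
Hence a random removal among $j$ sockets increases $-\ln X$ by an
independent exponential variable of mean $1/j$.
If $\ep'n$ nodes are erased, the sum of these means up to the time when
$sn\ge s_0n$ nodes remain is
$-\ln\ep'+\frac{b-1}{b}\ln(\ep'/s)+O(1/n)$.
When PA halts, the remaining sockets are exactly those with labels below
$X$ in check nodes that have at least two such labels.

We apply Chernoff bounds to $\ep'$, to the sums of exponential variables,
and to the label counts on a fine grid of levels.
Outside an event of exponentially small probability, the relations
\begin{equation}
 X^b=\ep s^{b-1},\qquad s=Xy(X),\qquad c=\pi(X) \notag
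\end{equation}
then hold up to any prescribed error, provided that $s\ge s_0$.
These relations give $X=\ep f(X)$, whose only positive solution at
$\ep^*$ is $x^*$.
The lemma follows by compactness.
\end{proof}

\subsubsection{Proof for a bound on the distribution of $(s,c)$}
Consider the more general ensemble with $n$ variable nodes and
$m\le bn/d$ check nodes, in which $bn-dm$ uniformly chosen variable sockets
stay unmatched.
Let $\mathrm{Suc}(n,m)$ be the probability that PA succeeds in it.
Let $n'$ and $m'$ be the numbers of variable and check nodes outside the
final residual graph.

A stopping set $S$ of erased nodes is the largest one exactly when PA
succeeds after $S$ and its adjacent check nodes are deleted.
Therefore the probability of $(n',m')$ equals
$\Omega(n,m;n',m')\,\mathrm{Suc}(n',m')$, where
\begin{equation}
 \Omega:=\binom n{n'}\binom m{m'}\binom{bn}{bn'}^{-1}\ep^{n-n'}\,
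 [t^{b(n-n')}]\,\bigl((1+t)^d-1-dt\bigr)^{m-m'}(1+t)^{bn-dm}. \notag
\end{equation}
The second factor does not depend on $(n,m)$, and probabilities are at most
one.
Hence, for any other admissible pair $(\hat n,\hat m)$,
\begin{equation}
 \Pr[(n',m')]\le
 \frac{\Omega(n,m;n',m')}{\Omega(\hat n,\hat m;n',m')}.
 \label{ratio}
\end{equation}

Put $P^*:=(1,b/d;\,1-s^*,(1-c^*)b/d)$.
For arguments near the ray through $P^*$, Stirling's formula and the local
limit theorem give $\ln\Omega=F+O(\ln n)$ uniformly, where
$F:=\min_xF_0$ and
\begin{align}
 F_0:={}&(1-b)\,n\,h_2(n'/n)+m\,h_2(m'/m)+(n-n')\ln\ep \notag\\
 &+(m-m')\ln\pi(x)-b(n-n')\ln x-(bn'-dm')\ln\tx. \notag
\end{align}
The minimum is nondegenerate, and the minimizer solves
\begin{equation}
 (m-m')\,\frac{dx\,y(x)}{\pi(x)}+(bn-dm)x=b(n-n').
 \label{saddle}
\end{equation}
Thus $F$ is homogeneous of degree one and extends analytically to a full
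neighborhood of $P^*$.
Its derivatives are
\begin{align}
 \partial_nF&=(b-1)\ln\frac{n-n'}{n}+\ln\ep-b\ln x, &
 \partial_mF&=\ln\frac{m\,\pi(x)}{m-m'}, \notag\\
 \partial_{n'}F&=(b-1)\ln\frac{n'}{n-n'}-\ln\ep+b\ln\frac x{\tx}, &
 \partial_{m'}F&=\ln\frac{(m-m')\tx^d}{m'\pi(x)}.
 \label{dF}
\end{align}

We now choose $(\hat n,\hat m)$.
For $Y$ near $y^*$, let $X:=\ep Y^{b-1}$, $\chi:=\tY/\tX^{d-1}$ and
\begin{equation}
 P(Y):=\bigl(1,\ \chi b/d;\ 1-XY,\ \chi(1-\pi(X))b/d\bigr). \notag
\end{equation}
For $\ep\le\ep^*$ we have $\ep f(X)\le X$, which is equivalent to
$\chi\le1$.
So the first two coordinates are admissible.
At $P(Y)$, the solution of (\ref{saddle}) is $X$, and (\ref{dF}) gives
\begin{equation}
 \partial_nF=\partial_mF=0,\qquad
 \partial_{n'}F=\ln\frac{(1-XY)^{b-1}}{\tX^b},\qquad
 \partial_{m'}F=\ln\frac{\tX}{1+(d-1)X}.
 \label{dFhat}
\end{equation}
At $P(Y)$, the ratio $dm'/(bn')$ is
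\begin{equation}
 \rho(Y):=\frac{\tY\{1+(d-1)X\}}{1-XY}. \notag
\end{equation}
At $(\ep^*,y^*)$ we have $\rho\le1$, and (\ref{crit}) gives
$(\ln\rho)'=x^*(b-d/\rho)/(1-s^*)<0$.
Hence every $(n',m')$ under consideration is given by the last two
coordinates of a unique positive multiple of some $P(Y)$ with $Y$ near
$y^*$.
We take $(\hat n,\hat m)$ to be the first two coordinates of that multiple.

With $(n',m')=(1-s,(1-c)b/d)$, we define the analytic function
\begin{equation}
 \Gamma_\ep(s,c):=F(1,b/d;n',m')-F(\hat n,\hat m;n',m'). \notag
\end{equation}
In (\ref{ratio}) we scale by the blocklength, round $\hat n$ up and round
$\hat m$ down.
For $(s,c)$ near $(s^*,c^*)$ and $\ep\le\ep^*$ near $\ep^*$, we get
\begin{equation}
 \Pr[(s,c)]\le n^Ce^{n\Gamma_\ep(s,c)}.
 \label{Gbound}
\end{equation}

\subsubsection{Proof for the maximum of $\Gamma_\ep$}
We first show that the Hessian of $F$ in $(n,m)$ is negative definite at
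$P^*$ for $\ep=\ep^*$.
In this paragraph $x=x^*$ and $y=y^*$.
We have $\partial_m^2F_0<0$, $\partial_x^2F_0>0$ and
$\partial_n\partial_mF_0=0$.
Thus $\partial_m^2F<0$.
The Schur complement of this entry can be computed by eliminating $m$
before $x$.
Up to terms free of $x$, the maximum of $F_0$ over $m$ is
\begin{equation}
 F_1(x):=-m'\ln\{1+(d-1)x\}-b(n-n')\ln x-(bn'-m')\ln\tx. \notag
\end{equation}
The Schur complement is therefore
$(b-1)(1-xy)/(xy)-b^2/(x^2F_1'')$.
From (\ref{crit}), we get
\begin{equation}
 F_1''=\frac{by}{x}\Bigl\{\frac1{\tx}+\frac1{(b-1)\{1+(d-1)x\}}\Bigr\},
 \qquad 1-xy=\tx\Bigl(1+\frac yK\Bigr). \notag
\end{equation}
So the Schur complement is negative if and only if
\begin{equation}
 \frac{y}{d-1}+\frac{1-xy}{1+(d-1)x}<1, \notag
\end{equation}
that is, $y<(d-1)^2x$.
This holds because $y\le(d-1)x$.

By (\ref{dFhat}), $(\hat n,\hat m)$ is then the strict maximizer of $F$ in
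a fixed neighborhood of $(1,b/d)$.
Hence $\Gamma_{\ep^*}\le0$ near $(s^*,c^*)$, and equality requires
$(\hat n,\hat m)=(1,b/d)$.
In that case $\chi=1$, so $Y=y^*$ and $(s,c)=(s^*,c^*)$.
Fix a small closed ball $\mathcal N$ around this point.
For $\ep$ slightly below $\ep^*$, the maximum of $\Gamma_\ep$ on
$\mathcal N$ is attained at an interior point, which tends to $(s^*,c^*)$
as $\ep\to\ep^*$.

At this point, the derivatives $\partial_{n'}F$ and $\partial_{m'}F$ in
(\ref{dF}), taken at $(1,b/d;n',m')$, equal those in (\ref{dFhat}).
Let $x$ solve (\ref{saddle}) at $(1,b/d;n',m')$, and let $y=y(x)$.
Define $Z$, $\tau$ and $\sigma$ afresh by
\begin{equation}
 Z=\frac{\pi(x)}{c},\qquad
 \frac X{\tX}=(1-\tau)\frac x{\tx},\qquad
 \frac Y{\tY}=(1-\sigma)\frac y{\ty}. \notag
\end{equation}
Equation (\ref{saddle}), the equation for $\partial_{m'}F$, and the
relation $(1-c)/(1-s)=\rho(Y)$ give, in turn,
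\begin{equation}
 Zs=xy,\qquad
 Z(1-c)=\tx^d\Bigl(1+d\frac X{\tX}\Bigr),\qquad
 Z(1-s)=\tx\ty\,\frac{1-XY}{\tX\tY}.
 \label{three}
\end{equation}
With these values and $\ep=X/Y^{b-1}$, the equation for $\partial_{n'}F$
becomes $1-\tau=(1-\sigma)^{b-1}$.
Computing $Z$ as $Zc+Z(1-c)$ and as $Zs+Z(1-s)$, we obtain
\begin{equation}
 Z=1-dx\ty\tau=1-x\ty\tau-\tx y\sigma.
 \label{Ztwo}
\end{equation}
The second equality is equivalent to $\sigma=\kappa(x)\tau$.

If $\sigma=0$, then $x=\ep f(x)$, which is impossible for $\ep<\ep^*$.
Hence (\ref{param}) holds.
Since $X=x(1-\tau)/(1-x\tau)$ and $Y=y(1-\sigma)/(1-y\sigma)$, we also have
$\ep=X/Y^{b-1}=\ep(\sigma)$.
By Euler's identity for homogeneous functions, the maximum value is
\begin{equation}
 \Gamma_\ep=\partial_nF+\frac bd\,\partial_mF
 =(b-1)\ln\frac{xy}Z+\ln\ep-b\ln x+\frac bd\ln Z=-E(\ep). \notag
\end{equation}
For $\ep$ close to $\ep^*$ we have $E(\ep)<c_1$.
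Lemma \ref{lem:loc} and the sum of (\ref{Gbound}) over the $O(n^2)$
possible values of $(s,c)$ give (\ref{goal}).

Finally, $\Gamma_\ep$ is stationary in $(s,c)$, and $F$ is stationary in
$(\hat n,\hat m)$.
Hence $-E'(\ep)=(1-\hat n)/\ep$.
From (\ref{three}), we have
$\hat n=(1-s)/(1-XY)=(1-x\tau)(1-y\sigma)/Z$.
Together with (\ref{Ztwo}), this leads to (\ref{Eprime}).

\subsection{Proof of converse}\label{sec:conv}
On an arbitrary locally tree-like graph, we construct a random erasure
pattern which makes PA fail and whose relative entropy with respect to the
channel is at most $nE(\ep)+o(n)$.
We start from the threshold, where this relative entropy is $o(n)$, and
deform the pattern by local resampling.

\subsubsection{Configurations and types}
Let $\omega_v=1$ mean that $v$ is erased.
On an edge $e=(v,c)$, let $I_e$ and $J_e$ be the variable-to-check and
check-to-variable messages, where $1$ stands for an erasure.
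A \textit{configuration} $\xi=(\omega,I,J)$ is a binary solution of
\begin{equation}
 I_e=\omega_v\prod_{e'\ni v,\,e'\ne e}J_{e'},\qquad
 \tJ_e=\prod_{e'\ni c,\,e'\ne e}\tI_{e'}. \notag
\end{equation}
The \textit{state} $\xi_e\in\{00,01,10,11\}$ lists $I_e$ and then $J_e$.
The variable nodes that have an edge in state $11$ form a stopping set of
erased nodes.
Eliminating $J$, we get $I=\Phi_\omega(I)$ for a monotone map
$\Phi_\omega$.
The coordinate $\Phi_\omega(I)_e$ depends on $K$ edges, called the
\textit{inputs} of $e$.
The largest solution is $\lim_t\Phi_\omega^t(\one)$.

The \textit{pattern} at a node is the list of the states of its edges,
together with $\omega_v$ at a variable node.
A \textit{type} $p$ consists of laws $p_\sv$ and $p_\sch$ on the possible
patterns which are symmetric in the edges and give the same law $p_\se$ to
one edge.
For a node $z$, we write $p_z$ for $p_\sv$ or $p_\sch$ as appropriate.
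We put $\|p\|^2:=\|p_\sv\|_2^2+\frac bd\|p_\sch\|_2^2$, and we define the
Bethe entropy
\begin{equation}
 \HB(p):=H(p_\sv)+\frac bdH(p_\sch)-bH(p_\se). \notag
\end{equation}

Let $\tree$ be the infinite $(b,d)$-regular tree.
A law on its configurations is \textit{Markov} if the two sides of every
edge are independent given the state of that edge.
Each type $p$ determines a unique Markov law $\nu_p$ with pattern laws $p$.
Let $\nu^*$ be the law of the largest solution on $\tree$ when $\omega$ is
i.i.d.\ with mean $\ep^*$.
It is Markov, and its type $p^*$ gives positive probability to every
possible pattern.
Under $\nu^*$, the messages entering a node are independent, and so are
$I_e$ and $J_e$, whose means are $x^*$ and $y^*$.
It follows that $\HB(p^*)=h_2(\ep^*)$.

The \textit{empirical law} of a configuration on a finite graph is the law
of its pull-back under a uniformly random locally bijective map from
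$\tree$ to the graph.
It is invariant under the automorphisms of $\tree$.
We call $(\nu,h)$, with $h\ge0$, \textit{realizable} if on \emph{every}
locally tree-like sequence there are random configurations $\xi_n$ whose
empirical laws converge weakly to $\nu$ in probability, and which satisfy
$\liminf H(\xi_n)/n\ge h$.
By a diagonal argument, the realizable pairs form a compact set.
The main step is the following.

\begin{proposition}\label{prop:open}\upshape
The pair $(\nu_q,\HB(q))$ is realizable for every type $q$ close to $p^*$.
\end{proposition}

\subsubsection{Proof for the starting point}
\begin{lemma}\label{lem:start}\upshape
The pair $(\nu^*,\HB(p^*))$ is realizable.
\end{lemma}
\begin{proof}
Take $\omega$ i.i.d.\ with mean $\ep^*$, and let $I:=\Phi^t_\omega(\one)$.
Call $e$ \textit{defective} if $I_e=1$ and $\Phi_\omega(I)_e=0$.
Call $e$ \textit{weak} if $\Phi_{\one}^r(I)_e=0$.
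Up to $o(1)$, the expected fraction of defective edges is $x_t-x_{t+1}$.
That of weak edges is at most $1-f^{\circ r}(x^*)$, where $f^{\circ r}$ is
the $r$-th iterate of $f$.
By (\ref{crit}) and the bound $1-f(x)\le(b-1)\tx^{d-1}$, this quantity
decays doubly exponentially in $r$.

Let $U_0$ consist of the defective edges, the weak edges and the inputs of
the weak edges.
If $e\in U_0$ is not weak, then $\Phi^r_{\one}(I)_e=1$ is witnessed by a
tree of depth $r$.
Each edge of this tree above the last level has $b-1$ chosen inputs, one at
each other check node of its variable node, and $I=1$ on the last level.
We add all levels but the last to $U_0$, and call the resulting set $U$.
Then $|U|\le b^r|U_0|$.
Taking $r$ large and then $t$ large makes $\limsup\EE|U|/n$ as small as we
wish.
So we may let $r$ and $t$ grow slowly with $n$ in such a way that
$\EE|U|=o(n)$.

Obtain $\omega'$ from $\omega$ by erasing the variable nodes of the edges
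in $U$.
By construction, $I\vee\one_U\le\Phi_{\omega'}(I\vee\one_U)$.
Hence the largest solution $I'$ for $\omega'$ satisfies
$I\le I'\le\Phi^j_{\omega'}(\one)$ for every $j$.
The two bounds have expected densities at least $x^*-o(1)$ and at most
$x_j+o(1)$, and $x_j\to x^*$.
Since $\omega'$ differs from $\omega$ in $o(n)$ places in expectation, the
empirical law of the configuration $(\omega',I')$ converges to $\nu^*$.
For the same reason, $H(\omega')\ge nh_2(\ep^*)-o(n)$.
\end{proof}

For distinct edges $e,e'$ at a variable node, define
$(T_\sv g)(a):=\EE_{\nu^*}[g(\xi_{e'})\mid\xi_e=a]$.
Define $T_\sch$ in the same way at a check node.

\begin{lemma}\label{lem:tail}\upshape
The law $\nu^*$ has a trivial tail $\sigma$-field.
On functions of the state modulo constants, the only eigenvalue of
$T_\sv T_\sch$ is $1/K$.
\end{lemma}
\begin{proof}
We write $x,y$ for $x^*,y^*$.
Fix $v$, and let $N_k$ count the edges at distance $2k$ from $v$ whose
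outward message depends on $\omega_v$.
Along a path, this dependence passes a check node with probability
$\tx^{d-2}$ and a variable node with probability $x/y$, independently.
Since $K\tx^{d-2}x/y=1$, the mean of $N_k$ is bounded.
So $\liminf N_k<\infty$ almost surely.

Condition on the channel outputs and the inward messages up to that
distance.
Each counted edge then has no counted descendant with probability bounded
below, independently of the others.
Indeed, if its inward message is $1$, it suffices that two further messages
$1$ enter the next check node.
If its inward message is $0$, it suffices that the next $d-1$ variable
nodes are unerased.
By L\'evy's zero-one law, $N_k=0$ eventually.
Thus flipping $\omega_v$ almost surely changes finitely many states.
A tail event is then almost surely invariant under each flip, and is
trivial by Kolmogorov's zero-one law.

At a variable node we have $I_e=\omega^\circ J_{e'}$ and
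$I_{e'}=\omega^\circ J_e$, where $\omega^\circ$ is independent of
$J_e,J_{e'}$ and has mean $x/y$.
The dual relations hold at a check node.
Using (\ref{crit}), we get
\begin{align}
 T_\sv(IJ)&=IJ, & T_\sv(I\tJ)&=\tI J/K, & T_\sv\tJ&=(\ty/\tx)\tI,\notag\\
 T_\sch(\tI\tJ)&=\tI\tJ, & T_\sch(I\tJ)&=\tI J/K, & T_\sch I&=(x/y)J.\notag
\end{align}
Hence $T_\sv T_\sch$ multiplies $I$ by $1/K$ modulo constants.
It multiplies each of $I\tJ$ and $\tI\tJ$ by $1/K$ modulo the span of $1$
and $I$.
These four functions form a basis.
\end{proof}

\subsubsection{Proof for the constraints on realizable laws}
A realizable law can in particular be placed on random graphs, and it
inherits their properties.
For a function $g$ on edges, let $(Ag)_e$ be its average over the inputs of
$e$.
Densities of sets in $\tree$ are counted per variable node.

\begin{lemma}\label{lem:typ}\upshape
Let $(\nu,h)$ be realizable, and let $p$ be the type of $\nu$.
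\begin{enumerate}
\item We have $h\le\HB(p)$.
If $p=p^*$ and $h=\HB(p^*)$, then $\nu=\nu^*$.
\item There is $\lambda=\lambda(b,d)<1$ such that
$\EE(Ag)_e^2\le\lambda^2\EE g_e^2$ for every equivariant square-integrable
function $g_e$ of the configuration with mean zero.
\item For every $\gamma>0$ there is $\theta=\theta(b,d,\gamma)>0$ with the
following property.
Let a subgraph of $\tree$ be an equivariant measurable function of the
configuration and of i.i.d.\ labels.
If its node density is at most $\theta$, then its edge density is at most
$1+\gamma$ times its node density.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1), fix the number of nodes with each pattern, and let $p'$ be the
symmetrized frequencies.
Multiply the number of ways to assign these patterns by the probability
that the random matching joins only sockets of equal state.
By Stirling's formula and the concavity of entropy, this expected number of
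configurations is at most $n^Ce^{n\HB(p')}$.
Markov's inequality and (G1) give a locally tree-like sequence on which
these bounds hold up to a polynomial factor.
Hence $h\le\HB(p)$.

Given that only sockets of equal state are joined, the matching consists of
four independent uniform matchings.
For $p'$ near $p^*$, its mean empirical law is near $\nu^*$.
A transposition changes each local frequency by $O(1/n)$.
By Azuma's inequality, the empirical law is close to a fixed
$\nu\ne\nu^*$ only with exponentially small probability.
The same count then gives $h<\HB(p^*)$.

For 2), take a sequence satisfying (G1) and (G3).
Let $\Pi_\sv$ and $\Pi_\sch$ be the orthogonal projections that average an
edge function over the edges at each variable node and at each check node.
On functions of mean zero, $\|\Pi_\sv\Pi_\sch\|$ is the second adjacency
eigenvalue divided by $\sqrt{bd}$, so it is bounded away from $1$.
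We have
\begin{equation}
 A=\Bigl(\Pi_\sv-\frac{1-\Pi_\sv}{b-1}\Bigr)
   \Bigl(\Pi_\sch-\frac{1-\Pi_\sch}{d-1}\Bigr). \notag
\end{equation}
Since $b,d\ge3$, if $\|Ag\|$ were close to $\|g\|$, then $g$ would be close
to $\Pi_\sv\Pi_\sch g$.
Hence $\|A\|\le\lambda<1$ on functions of mean zero.
Applying this to local functions of $\xi_n$ and passing to the limit, we
get 2) for local $g$.
The general case follows by approximation in $L^2$.

For 3), approximate the subgraph by a local rule with arbitrarily small
error, and apply the rule to $\xi_n$ on a sequence satisfying (G1) and
(G2).
\end{proof}

\subsubsection{Proof for the rigidity of Gibbs laws}
Let $\psi=(\psi_\sv,\psi_\sch,\psi_\se)$ be positive symmetric weights on
the possible patterns and on the states.
The weight of a configuration is the product of $\psi_z$ over the nodes,
divided by the product of $\psi_\se$ over the edges.
For a configuration of type $p$ on a finite graph, it equals
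$e^{n\ell_\psi(p)}$, where
\begin{equation}
 \ell_\psi(p):=\langle p_\sv,\ln\psi_\sv\rangle
 +\frac bd\langle p_\sch,\ln\psi_\sch\rangle
 -b\langle p_\se,\ln\psi_\se\rangle. \notag
\end{equation}
A law on $\tree$ is \textit{Gibbs} for $\psi$ if, given everything outside
a ball, including the edges that leave it, the inside is distributed
proportionally to its weight.
A positive type $q$ can itself be used as a weight, and $\nu_q$ is Gibbs
for $q$.

\begin{lemma}\label{lem:rigid}\upshape
Let $(\nu,h)$ be realizable, let $p$ be the type of $\nu$, and let $\nu$ be
Gibbs for $\psi$.
If $(\nu,\psi)$ is close enough to $(\nu^*,p^*)$, then $\nu=\nu_p$, and $p$
is a stationary point of $\HB+\ell_\psi$ among types.
\end{lemma}
\begin{proof}
Let $\mu$ be the conditional law of $\nu$ given the tail $\sigma$-field.
By backward martingale convergence, $\mu$ is almost surely a limit of
finite-volume Gibbs laws with fixed boundary states.
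So it is Markov and Gibbs for $\psi$.
Let $\mu_z$ and $\mu_e$ be its pattern and state laws, and put
$\Delta_z:=\|\mu_z-p_z\|_2$.
For a small $\eta>0$ fixed in Step 1, call $z$ \textit{bad} if
$\|\mu_z-p^*_z\|_2\ge\eta$.
Let $\beta$ be the density of bad nodes.

By Jensen's inequality, $\EE\|\mu_z-p_z^*\|_2$ can only increase if we
condition on the outside of a ball instead of the tail.
For a fixed ball, the resulting quantity is continuous in $(\nu,\psi)$.
At $(\nu^*,p^*)$ it tends to zero as the ball grows, by Lemma
\ref{lem:tail}.
Hence
\begin{equation}
 \beta\to0\quad\text{as}\quad(\nu,\psi)\to(\nu^*,p^*).
 \label{beta0}
\end{equation}
We show that in fact $\beta=0$.

\textit{Step 1: small deviations are controlled by $\beta$.}
For a finite-volume law and an edge $e=zz'$, let $e^{g_{e,z}(a)}$ be the
total weight of the side of $z'$ given $\xi_e=a$, divided by
$\psi_\se(a)$.
We regard $g_{e,z}$ modulo constants.
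Then
\begin{gather}
 \mu_z\propto\psi_z\prod_{e\ni z}e^{g_{e,z}(\xi_e)},\qquad
 \mu_e\propto\psi_\se\,e^{g_{e,z}+g_{e,z'}},
 \label{marg}\\
 e^{g_{e,z'}(a)}\propto\frac1{\psi_\se(a)}
 \sum_{\text{patterns at }z:\ \xi_e=a}\psi_z
 \prod_{e'\ni z,\,e'\ne e}e^{g_{e',z}(\xi_{e'})}.
 \label{rec}
\end{gather}

When $\mu_z$ and $\mu_{z'}$ are positive, they determine $g_{e,z}$ and
$g_{e,z'}$.
To see this, put the other edges of the variable node in state $01$.
Then $e$ can be in state $00$, $01$ or $10$, which determines the
differences of $g_{e,v}$ between these states.
At the check node, put two other edges in state $11$ and the rest in state
$01$.
Then $e$ can be in state $01$ or $11$, which determines that difference of
$g_{e,c}$.
The formula for $\mu_e$ determines the remaining differences.
Thus $g$ is given by fixed linear expressions in the logarithms of
$\mu_z/\psi_z$, $\mu_{z'}/\psi_{z'}$ and $\mu_e/\psi_\se$.

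We use these expressions to define $g$ for the limit law $\mu$ on edges
with no bad end, and we set $g=0$ on the other edges.
Then $g$ is uniformly small if $\eta$ and $\psi-p^*$ are small.
Equations (\ref{marg}) and (\ref{rec}) hold at $z$ whenever neither $z$ nor
any of its neighbors is bad.

Write $g_e$ for $g_{e,c}$.
Applying (\ref{rec}) $2k$ times expresses $g_e$ as a smooth function of
$K^k$ other such vectors.
At $\psi=p^*$ and $g=0$, the linear part of this function is
$(KT_\sv T_\sch)^k(A^kg)_e$.
By Lemma \ref{lem:tail}, we can fix $k$ with
$\|(KT_\sv T_\sch)^k\|\lambda^k\le1/4$.
We then fix $\eta$, and restrict $\psi$, so that the remainder has
Lipschitz constant at most $K^{-k}/4$ in each argument.
The expression is valid unless there is a bad node within a bounded
distance of $e$.
Writing $\mathrm{sd}(g):=(\EE\|g_e-\EE g_e\|^2)^{1/2}$, we get from part 2)
of Lemma \ref{lem:typ} that
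\begin{equation}
 \mathrm{sd}(g)\le\tfrac14\mathrm{sd}(g)+\tfrac14\mathrm{sd}(g)
 +C\sqrt\beta. \notag
\end{equation}
Away from bad nodes, $\mu_z$ is a Lipschitz function of nearby vectors
$g_e$.
Since $\EE\mu_z=p_z$, we obtain
\begin{equation}
 \EE\Delta_z^2\le C\beta.
 \label{var}
\end{equation}

\textit{Step 2: a bad node forces three large branches.}
Under $\nu^*$, the states of two edges become independent as their distance
grows, by Lemma \ref{lem:tail}.
So the nonzero probabilities of pairs of states are uniformly bounded
below.
By tail triviality, we can therefore fix $r$ with the following property.
Conditioning $\nu^*$ on the states of at most two edges leaving the ball of
radius $r$ around $z$ changes the pattern law at $z$ by at most $\eta/2$.

Call a node $(M,R)$-\textit{heavy} if, in each of three of its branches,
the sum of $\Delta^2$ over the nodes within distance $R$ is at least $M$.
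We claim that for every $M$ there is $R$ such that, when $\psi$ and $p$ are
close enough to $p^*$, every bad node is within distance $r$ of an
$(M,R)$-heavy node.

Suppose not.
Taking a weak limit of counterexamples, we get a Markov law $\mu$ which is
Gibbs for $p^*$, together with a bad node $z$.
With $\Delta$ now measured from $p^*$, no node within distance $r$ of $z$
has three branches on which $\sum\Delta^2$ is infinite.
Hence at most two edges leaving this ball lead to branches with an infinite
sum.
Delete the branches behind these exceptional edges, and call the remaining
tree $\tree'$.

On each finite subtree of $\tree'$, the Markov property gives
\begin{equation}
 D(\mu\|\nu^*)=\sum_{z'}D(\mu_{z'}\|p^*_{z'})
 -\sum_{\text{inner }e}D(\mu_e\|p^*_\se)
 \le C\sum_{z'\in\tree'}\Delta_{z'}^2<\infty. \notag
\end{equation}
So $\mu$ is absolutely continuous with respect to $\nu^*$ on the patterns
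of $\tree'$.
Exhaust $\tree'$ by finite subtrees, and condition the pattern at $z$ on
the states of the edges leaving each subtree.
These conditional laws are the same functions for $\mu$ and for $\nu^*$.
By tail triviality, they converge $\nu^*$-almost surely, and hence
$\mu$-almost surely, to the $\nu^*$-law of the pattern given the
exceptional edges.
Thus $\|\mu_z-p^*_z\|_2\le\eta/2$.
This contradiction proves the claim.

\textit{Step 3: there are no bad nodes.}
Suppose that $\beta>0$, and let $M\ge4$.
Mark each node $z$ independently with probability $\Delta_z^2/\sqrt M$.
By (\ref{var}), the marks have density
$\beta_{\rm m}\le C\beta/\sqrt M$.
Call a node a \textit{fork} if three of its branches each contain a mark
within distance $R$.
A heavy node is a fork with probability at least $1-3e^{-\sqrt M}\ge1/2$.
By Step 2, the forks have density $\beta_{\rm f}\ge c_2\beta$, where
$c_2>0$ depends only on $b$, $d$ and $r$.
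Fix $M$ so large that $\beta_{\rm m}\le\beta_{\rm f}/2$, and then fix $R$
by Step 2.

Let $\mathcal S$ be the union of all paths of length at most $R$ from a
fork to a mark.
Its node density is at most $C_R\beta_{\rm f}$, and
$\beta_{\rm f}\le C_R\beta_{\rm m}$.
Forks have degree at least three in $\mathcal S$, and only marked nodes can
have degree one.
Hence the edge density of $\mathcal S$ exceeds its node density by at least
$(\beta_{\rm f}-\beta_{\rm m})/2\ge\beta_{\rm f}/4$.
So $\mathcal S$ has at least $1+1/(4C_R)$ edges per node.
By (\ref{beta0}), its density is arbitrarily small.
This contradicts part 3) of Lemma \ref{lem:typ}.

Therefore $\beta=0$.
By (\ref{var}), $\mu_z=p_z$ almost surely for all $z$, so that
$\nu=\nu_p$.
Moreover, (\ref{marg}) holds for $p$ with two constant vectors $g_\sv$ and
$g_\sch$.
The derivative of $\HB+\ell_\psi$ at $p$ in a direction $\dot p$ tangent to
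the types is then
\begin{equation}
 -b\langle\dot p_\se,g_\sv\rangle-b\langle\dot p_\se,g_\sch\rangle
 +b\langle\dot p_\se,g_\sv+g_\sch\rangle=0. \notag
\end{equation}
This completes the proof.
\end{proof}

\subsubsection{Proof for Proposition \ref{prop:open}}
We have
\begin{equation}
 \HB(p)+\ell_q(p)=-D(p_\sv\|q_\sv)-\frac bdD(p_\sch\|q_\sch)
 +bD(p_\se\|q_\se). \notag
\end{equation}
Hence there is $L>1$ such that
\begin{equation}
 |\HB(p)+\ell_q(p)|\le(L-1)\|p-q\|^2
 \label{quadH}
\end{equation}
for all $q$ near $p^*$ and all types $p$.
We take $L$ so large that $\nabla\HB$ is also $L$-Lipschitz near $p^*$.
We define
\begin{equation}
 V(q):=\max\bigl\{h+\ell_q(p)-L\|p-q\|^2\bigr\}, \notag
\end{equation}
where the maximum is over realizable $(\nu,h)$ and $p$ is the type of
$\nu$.
By Lemma \ref{lem:start}, part 1) of Lemma \ref{lem:typ} and
(\ref{quadH}), we have $V(p^*)=0$, and $(\nu^*,\HB(p^*))$ is the only
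maximizer at $p^*$.
By compactness, the maximizers for $q$ converge to it as $q\to p^*$.

Let $(\nu,h)$ be a maximizer for $q$.
Put $\psi_z:=q_ze^{-2L(p_z-q_z)}$ and $\psi_\se:=q_\se$.
Replacing $(\nu,h)$ by a pair $(\nu',h')$ of type $p'$ changes the
objective by
\begin{equation}
 h'-h+\ell_\psi(p')-\ell_\psi(p)-L\|p'-p\|^2.
 \label{change}
\end{equation}

We show that $\nu$ is Gibbs for $\psi$.
Otherwise, there is a ball around a variable node whose resampling kernel
$\mathcal K$ does not preserve $\nu$.
So there is a local function $\phi_0$ with
$\nu\phi_0>\nu\mathcal K\phi_0$, and we may take it symmetric about the
center.
For small $t>0$, the local function
$\phi:=t\phi_0-\ln\mathcal Ke^{t\phi_0}$ satisfies $\nu\phi>0$ and
$\mathcal Ke^{\phi}=1$.
Let $R$ exceed the ranges of $\phi$ and $\mathcal K$.

On any locally tree-like sequence, select each variable node independently
with a small fixed probability.
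Keep those selected nodes whose neighborhood of radius $2R$ contains no
cycle and no other selected node.
Let $\zeta$ be the probability that a node with a cycle-free neighborhood
is kept.
Apply $\mathcal K$ around each kept node.
For a fixed kept set, the laws $\mathsf P$ and $\mathsf P'$ of the
configuration before and after this operation satisfy
\begin{equation}
 \{H(\mathsf P')+n\EE_{\mathsf P'}\ell_\psi\}
 -\{H(\mathsf P)+n\EE_{\mathsf P}\ell_\psi\}
 =D(\mathsf P\|\mathsf P')
 \ge\EE_{\mathsf P}\sum_{v\text{ kept}}\phi_v. \notag
\end{equation}
The inequality is the variational bound for relative entropy, since
$\EE_{\mathsf P'}\exp\sum_v\phi_v=1$.
Averaging over the kept set can only increase the entropy.

The operation has finite range.
By Chebyshev's inequality, the new empirical law converges in probability
to the law $\nu'$ obtained by the same operation on $\tree$.
This law does not depend on the graph sequence, and
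$\|p'-p\|=O(\zeta)$.
We thus get a realizable pair for which (\ref{change}) is at least
$\zeta\,\nu\phi-O(\zeta^2)$.
For small $\zeta$, this contradicts maximality.

For $q$ close to $p^*$, Lemma \ref{lem:rigid} now shows that $\nu=\nu_p$
and that $p$ is stationary for $\HB+\ell_\psi$.
Since $q$ is stationary for $\HB+\ell_q$, we get
\begin{equation}
 \langle\nabla\HB(p)-\nabla\HB(q),\,p-q\rangle=2L\|p-q\|^2. \notag
\end{equation}
By the choice of $L$, this forces $p=q$.
Hence the maximizer is $(\nu_q,h)$, and $V(q)=h-\HB(q)$.

Using this pair as a candidate for a nearby $q'$, we see from
(\ref{quadH}) that $V(q')\ge V(q)-2L\|q-q'\|^2$.
The same holds with $q$ and $q'$ exchanged.
So $V$ has zero derivative on a convex neighborhood of $p^*$, and it
vanishes there.
This gives $h=\HB(q)$ and proves the proposition.

\subsubsection{Proof for the dominant failure pattern}
Let $\sigma>0$ be small and $\ep=\ep(\sigma)$.
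We define two weights on the states by
\begin{equation}
 \begin{array}{c|cccc}
   & 00 & 01 & 10 & 11\\ \hline
  u & \tx & \tx & x(1-\tau) & x\\
  w & \ty & y(1-\sigma) & \ty & y
 \end{array} \notag
\end{equation}
and we put $P_\ep(\omega):=\ep^\omega\tilde\ep^{\,1-\omega}$.
On the possible patterns, let
\begin{equation}
 q_\sv\propto P_\ep(\omega)\prod_ew(\xi_e),\qquad
 q_\sch\propto\prod_eu(\xi_e). \notag
\end{equation}

Fix the state of one edge, and sum the weights of the rest of the pattern.
At a check node, the sums for the states $00,01,10,11$ are
\begin{equation}
 \ty,\qquad y-(d-1)x\tau\tx^{d-2},\qquad \ty,\qquad y. \notag
\end{equation}
By (\ref{param}), these are the values of $w$.
At a variable node, the sum for each of $00$ and $01$ is
$(1-y\sigma)^{b-1}-\ep\{y(1-\sigma)\}^{b-1}$.
The sums for $10$ and $11$ are $\ep\{y(1-\sigma)\}^{b-1}$ and
$\ep y^{b-1}$.
By (\ref{param}) and (\ref{E}), these are the values of $Z_1u$.

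Hence $q$ is a type, and $q\to p^*$ as $\sigma\to0$.
By (\ref{Ztwo}) we have $\sum_au(a)w(a)=Z$.
So $q_\se=uw/Z$, and the normalizing constants of $q_\sv$ and $q_\sch$ are
$Z_1Z$ and $Z$.
We obtain
\begin{equation}
 \HB(q)+\EE_q\ln P_\ep(\omega)
 =\ln(Z_1Z)+\frac bd\ln Z-b\ln Z=-E(\ep).
 \label{value}
\end{equation}

We next show that, under $\nu_q$, the messages are determined by $\omega$.
We always have $I\le\Phi^t_\omega(\one)$.
For $a\in\{00,01\}$, write
$\Pr[\Phi^t_\omega(\one)_e=0\mid\xi_e=a]=k_t/\tx$.
If $J_{e'}=0$, then the other edges of the check node of $e'$ are all in
state $00$ or all in state $01$.
By the Markov property and induction, $k_t$ does not depend on $a$, and it
satisfies $k_0=0$ and $k_{t+1}=\varphi_\sigma(k_t)$, where
\begin{equation}
 \varphi_\sigma(k):=
 \frac{(1-y\sigma)^{b-1}-\ep\,(1-y\sigma-k^{d-1})^{b-1}}{Z_1}. \notag
\end{equation}
We have $\varphi_\sigma(\tx)=\tx$ and
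\begin{equation}
 \varphi_\sigma'(\tx)=(b-1)\kappa(x)(1-\sigma)^{b-2}
 =\frac{(b-1)(1-\sigma)^{b-2}}{\sum_{i=0}^{b-2}(1-\sigma)^i}<1. \notag
\end{equation}

Note that $\varphi_0(k)=1-\ep^*f(1-k)$.
This function exceeds $k$ on $[0,\tx^*)$, and $\varphi_0''(\tx^*)>0$ by
(\ref{crit}).
For small $\sigma$, we therefore have $\varphi_\sigma(k)>k$ on $[0,\tx)$.
Near $\tx$ this follows from convexity and the bound on the derivative, and
elsewhere it follows from continuity.
Hence $k_t\to\tx$, that is, $I=\lim_t\Phi^t_\omega(\one)$ almost surely.

Now let $G_n$ be any locally tree-like sequence.
Proposition \ref{prop:open} gives random configurations $\xi_n$ with
limiting empirical law $\nu_q$ and entropy at least $n\HB(q)-o(n)$.
For large fixed $t$, their messages differ from $\Phi_\omega^t(\one)$ on an
arbitrarily small expected fraction of the edges.
Thus $H(\xi_n\mid\omega)=o(n)$.
By (\ref{value}), the law of $\omega$ has relative entropy
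$D_n\le nE(\ep)+o(n)$ with respect to the channel.

Since $q_\se(11)>0$, PA fails on $\omega$ with probability $1-o(1)$.
The data processing inequality gives
\begin{equation}
 (1-o(1))\ln\frac1{\PB(G_n,\ep)}\le D_n+\ln2. \notag
\end{equation}
This proves the converse, and completes the proof of Theorem \ref{main}.

\section{Relationship To Reliability Function}
In this section, we restate Theorem \ref{main} as a coding theorem.
We define the \textit{reliability function} of PA for $(b,d)$-regular
graphs of large girth by
\begin{equation}
 E_{\rm PA}(\ep):=\lim_{g\to\infty}\ \limsup_{n\to\infty}\
 \max_G\Bigl\{-\frac1n\ln\PB(G,\ep)\Bigr\}, \notag
\end{equation}
where $G$ ranges over the graphs of blocklength $n$ and girth at least $g$.

\begin{corollary}\upshape
For $3\le b<d$, we have
\begin{equation}
 E_{\rm PA}(\ep)=
 \begin{cases}
  E(\ep), & \text{if }\ \ep_0<\ep<\ep^*,\\
  0, & \text{if }\ \ep^*\le\ep\le1.
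 \end{cases} \notag
\end{equation}
Moreover, for $\ep\ge\ep^*$, every locally tree-like sequence of
$(b,d)$-regular graphs satisfies $\PB(G_n,\ep)\ge e^{-o(n)}$.
\end{corollary}
\begin{proof}
Let $\ep_0<\ep<\ep^*$.
By (G1), the graphs that satisfy the achievability bound include graphs of
any fixed girth.
So $E_{\rm PA}(\ep)\ge E(\ep)$.
If the inequality were strict, we could choose a sequence with girth
tending to infinity that violates the converse.
The statements for $\ep\ge\ep^*$ follow because $\PB$ increases with $\ep$,
and $E(\ep)\to0$ as $\ep\to\ep^*$.
\end{proof}

The corollary covers structured graphs, such as locally tree-like lifts of
tail-biting spatially coupled protographs with regular degrees.
Whatever such a structure gains above $\ep^*$, it cannot give a block error
probability that is exponentially small in $n$.

\section{Conclusion and Future Work}
In this paper, we have determined the error exponent of PA for
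$(b,d)$-regular LDPC codes with $3\le b<d$ on an interval below the
threshold.
On this interval, random codes are optimal among all locally tree-like
codes with the same degrees.
The scaling parameter of the covariance evolution gives the curvature of
the optimal exponent.

The endpoint $\ep_0$ comes from compactness arguments, and its best value
remains open.
We make no claim about (\ref{E}) for small $\ep$, where we expect the
smallest stopping sets to dominate.
Other open problems are the corresponding theorem for irregular ensembles,
and the construction of explicit graphs that attain $E(\ep)$.

\end{document}
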